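# A Trade-off between New Atoms and Theory Lemmas in DPLL(T) Proofs of a Concurrency Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A DPLL(T) solver confined to the atoms of its input may have to learn exponentially many theory lemmas. Hadarean, Horn and King showed that $N!$ lemmas are needed for two partial-order encodings of a program in which $N$ threads increment a shared counter. The usual remedy is to introduce new atoms. We study how many it takes, for atoms over the variables of these encodings. With $m$ new linear atoms, $N\le m\le N^2$, the least number of lemmas is $N^{\Theta(N^2/m)}$ when values are real. When values are integers, the same upper bound holds and we prove a lower bound of $2^{\Omega(N^2/(m\log^3N))}$. The coefficients are unrestricted in both cases. A proof with polynomially many lemmas therefore needs nearly quadratically many new linear atoms. We also give trade-offs, tight up to a constant in the exponent, for predicates of one variable and for arbitrary predicates. All our bounds count theory lemmas rather than resolution steps.

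## 1 Introduction

SMT solvers based on DPLL(T) [9] refute a formula by collecting theory lemmas until its propositional abstraction becomes unsatisfiable. If the lemmas may mention only atoms of the input, easy formulas such as the diamonds of [13] need exponentially many of them. Hadarean, Horn and King [5] gave a general criterion for such lower bounds. They applied it to a shared counter with $N$ incrementing threads, obtained a bound of $N!$ lemmas, and proposed leaving the fixed alphabet as the way forward.

New atoms are a known remedy for problems of this kind [2, 3, 6]. They have a cost, since each one is another variable for the SAT solver and another constraint for the theory solver. One would like a small, well-chosen set of them to remove the blow-up.

In this paper we measure how far a budget of $m$ new atoms lowers the bound of [5]. The answer depends strongly on the form of the atoms. A *linear* atom is a linear equation or inequality in the values read by the threads, with any coefficients. A *unary* atom is any predicate of one variable, such as a bit of its binary expansion. An *arbitrary* atom is any predicate of the variables of the formula. New first-order variables are not allowed.

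**Theorem 1.1.** *Consider either encoding of the challenge problem of [5]. The least number of theory lemmas in a proof with at most $m$ new atoms of a given kind is as follows.*

| New atoms | Values | Range of $m$ | Least number of lemmas |
|---|---|---|---|
| linear | $\mathbb R$ | $N\le m\le N^2$ | $N^{\Theta(N^2/m)}$ |
| linear | $\mathbb Z$ | $N\le m\le N^2$ | between $2^{\Omega(N^2/(m\log^3N))}$ and $N^{O(N^2/m)}$ |
| unary | $\mathbb R$ or $\mathbb Z$ | $N\le m\le N\log N$ | $N^{\Theta((N\log N)/m)}$ |
| arbitrary | $\mathbb R$ or $\mathbb Z$ | $0\le m\le\log N$ | $N^{\Theta(N/2^m)}$ |

Throughout, logarithms are binary, $N$ is sufficiently large, and implied constants are absolute.

Over the reals, $O(N)$ new linear atoms still leave $N^{\Omega(N)}$ lemmas. Polynomially many lemmas require $\Omega(N^2)$ such atoms, which is the order of the number of atoms in the whole encoding. Over the integers they require $\Omega(N^2/\log^4N)$. The upper bounds use only atoms of the form $v\le c$, so general linear combinations save almost nothing over simple bounds. In contrast, one well-chosen unary predicate per thread reduces $N!$ to $N^{\Theta(\log N)}$.

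The last row shows where the difficulty lies. An argument that ignores the form of the new atoms cannot give a superpolynomial bound once there are $\log N$ of them, whereas we must handle almost $N^2$.

**Contributions.** (1) We extend the criterion of [5] to proofs with new atoms. (2) We prove a lower bound for linear atoms over the reals by combining anti-concentration for random permutations with Tverberg's theorem. (3) We prove an integer version, which loses a polylogarithmic factor in the exponent. (4) We give the upper bounds of Theorem 1.1 and the lower bounds for unary and arbitrary atoms.

**Organization.** Section 2 contains the criterion, and Section 3 specializes it to the challenge problem. Sections 4 and 5 prove the lower bounds, and Section 6 proves the upper bounds. Section 7 discusses related work and open questions. Two probabilistic lemmas are proved in Appendix A.

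## 2 Indistinguishable Valuations

This section gives a lower bound criterion that allows new atoms. It is based on sets of first-order valuations that the new atoms cannot tell apart.

**Notation.** Let $\phi$ be a CNF over a set $\mathcal A$ of theory atoms, and let $\mathcal B$ be a finite set of *new atoms* over the first-order variables of $\phi$. A *valuation* gives values to these variables, and so determines the truth of every atom. An *assignment* gives truth values to atoms directly and need not come from a valuation. We identify an assignment with its set of true literals. A *propositional model* of $\phi$ is an assignment to $\mathcal A$ that satisfies all its clauses. A *conflict* is a set of literals over $\mathcal A\cup\mathcal B$ that no valuation satisfies. A *lemma* is the clause negating a conflict.

**Proofs.** A *$\mathcal B$-proof* derives the empty clause by resolution from the clauses of $\phi$ and from lemmas. For $\mathcal B=\emptyset$ this is the Fixed-Alphabet-DPLL(T) calculus of [5]. A set of lemmas suffices for a proof exactly when it is propositionally unsatisfiable together with $\phi$. We use nothing else about resolution, so our bounds hold for every sound and complete propositional engine.

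**Separation.** A nonempty set $W$ of valuations is *indistinguishable* if its members agree on every atom of $\mathcal B$. A set $\Gamma$ of $\mathcal A$-literals *separates* an assignment $M$ from $W$ if $\Gamma\subseteq M$ and every member of $W$ falsifies some literal of $\Gamma$.

**Lemma 2.1.** *Let $M$ be a propositional model of $\phi$, and let $W$ be indistinguishable. Every $\mathcal B$-proof uses a conflict whose $\mathcal A$-literals separate $M$ from $W$.*

*Proof.* Extend $M$ to $\mathcal B$ by the truth values shared by the members of $W$. The extension satisfies $\phi$, so it falsifies some lemma of the proof and contains the corresponding conflict. Every valuation in $W$ falsifies a literal of this conflict. It satisfies the $\mathcal B$-literals, so it falsifies an $\mathcal A$-literal. ∎

**Theorem 2.2.** *Let $M$ be a random propositional model of $\phi$. Suppose that an indistinguishable set $W(M)$ is defined with probability at least $\gamma$. Suppose also that, for each fixed $\Gamma$, the probability that $W(M)$ is defined and $\Gamma$ separates $M$ from it is at most $\eta$. Then every $\mathcal B$-proof has at least $\gamma/\eta$ lemmas.*

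*Proof.* Apply Lemma 2.1 and take a union bound over the lemmas of the proof. ∎

This generalizes [5, Theorem 2.2]. Take $\mathcal B=\emptyset$ and choose $M$ uniformly from a non-interfering set of critical assignments. For each literal $\ell$ in the unique minimal conflict of $M$, put a valuation satisfying $M\setminus\{\ell\}$ into $W(M)$. A separating set must contain the whole conflict, so it works for only one $M$.

## 3 Challenge Problem

The program has one shared location $x$, initially $0$. For $1\le i\le N$, thread $i$ reads $x$ into $v_i$ and then writes $v_i+1$ to $x$. Thread $0$ reads $x$ into $v_0$ and asserts $v_0\le N$. We denote the reads by $r_0,\dots,r_N$ and the writes by $w_{\mathrm{init}},w_1,\dots,w_N$.

**Partial-order encodings.** Let $\phi$ be the cubic encoding $\phi^3$ or the quadratic encoding $\phi^2$ of [5]. The values $v_0,\dots,v_N$ range over $\mathbb Z$ or $\mathbb R$. Each event $e$ has a clock variable $c_e$ and a selection variable $s_e$. As in [5], their domains are sufficiently large and clocks are totally ordered by $\prec$. Put $\mathit{val}(w_{\mathrm{init}})=0$ and $\mathit{val}(w_i)=v_i+1$. Both encodings have $O(N^2)$ atoms and consist of:

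- the clause $v_0>N$, and the clauses $c_{r_i}\prec c_{w_i}$ for $1\le i\le N$;
- the clause $\bigvee_w s_w=s_{r_j}$ for each read $r_j$;
- the clauses $s_w=s_{r_j}\Rightarrow c_w\prec c_{r_j}$ and $s_w=s_{r_j}\Rightarrow \mathit{val}(w)=v_j$ for each write $w$ and read $r_j$;
- further clauses that mention no values and hold in every serial run described below.

We call the atoms $\mathit{val}(w)=v_j$ *value equalities*.

**Serial runs.** A permutation $\pi$ of $\{1,\dots,N\}$ gives the run
$$w_{\mathrm{init}},\ r_{\pi(1)},\ w_{\pi(1)},\ \dots,\ r_{\pi(N)},\ w_{\pi(N)},\ r_0 ,$$
in which each read selects the write just before it. The run provides values for the clock and selection variables, including the supremum clocks of $\phi^2$ [5, Appendix A]. Probabilities over $\pi$ always refer to the uniform distribution.

We arrange the values in *slots* $0,\dots,N+1$:
$$z_0=-1,\qquad z_p=v_{\pi(p)}\quad(1\le p\le N),\qquad z_{N+1}=v_0 .$$
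Every value equality now has the form $z_p+1=z_q$. For $1\le p\le N+1$, *link $p$* is the equality $z_{p-1}+1=z_p$.

Let $M_\pi$ make the links and $v_0>N$ true, make all other value equalities false, and follow the serial run on the remaining atoms. This is a propositional model of $\phi$. It is the critical assignment used in [5].

**Drifts.** A *jump* of a vector $u=(u_0,\dots,u_{N+1})$ is a link $p$ with $u_p\ne u_{p-1}$. A *drift* is such a vector $\Delta$, with entries in the value domain, satisfying $\Delta_0=0$ and $\Delta_{N+1}>0$. Given $\pi$, its valuation sets $z_p=p-1+\Delta_p$ and follows the serial run on all other variables.

This valuation can disagree with $M_\pi$ only on value equalities. It satisfies $z_p+1=z_q$ exactly when
$$\Delta_q-\Delta_p=p+1-q. \tag{1}$$
The simplest drift is the *step* $H_p$, for $1\le p\le N+1$, which is $0$ before slot $p$ and $1$ from slot $p$ onwards.

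**Definition 3.1.** A *bundle* for $\pi$ is a nonempty set of drifts whose jump sets are pairwise disjoint and whose valuations are indistinguishable.

**Example 3.2.** Let $N=2$ and let $\pi$ be the identity. The steps $H_1,H_2,H_3$ give $(v_1,v_2,v_0)=(1,2,3)$, $(0,2,3)$ and $(0,1,3)$. If the only new atom is $v_1\le0$, then $\{H_2,H_3\}$ is a bundle. Some conflict in the proof must therefore contain both $v_1+1=v_2$ and $v_2+1=v_0$.

The next two lemmas turn large bundles into lower bounds.

**Lemma 3.3.** *Let $1\le t\le N$. If at least half of all permutations have a bundle of $t$ non-decreasing drifts, then every $\mathcal B$-proof has at least $\frac12(N/e)^t$ lemmas.*

*Proof.* For a non-decreasing drift, (1) fails whenever $q\ne p+1$. Hence the only literals of $M_\pi$ that it falsifies are the links at which it jumps. A set $\Gamma$ separating $M_\pi$ from the bundle thus contains at least $t$ value equalities positively.

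Fix $\Gamma$ and fix $t$ such equalities in it. If they can all be links, they join the threads into an initial segment, a final segment (both possibly empty), and $N-t$ segments that can be ordered freely. So they are all links of $\pi$ with probability at most
$$(N-t)!/N!\le (N!)^{-t/N}\le(e/N)^t.$$
Apply Theorem 2.2. ∎

A single step is always a bundle. Hence every $\mathcal B$-proof has at least $N/(2e)$ lemmas, whatever $\mathcal B$ is.

Drifts that are not monotone can also falsify negative literals of $M_\pi$, and they need a different count.

**Lemma 3.4.** *If at least half of all permutations have a bundle of $t$ drifts with entries in $[-4,8]$, then every $\mathcal B$-proof has at least $\frac14(26/25)^{(t-26)/50}$ lemmas.*

*Proof.* Partition the slots $1,\dots,N$ into blocks in two ways. The first cuts at the links numbered by even multiples of $13$, and the second at the odd multiples. Blocks have at most $26$ slots. Two of these slots at distance at most $13$ share a block in at least one partition.

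Fix $\Gamma$. Call a block *marked* if $\Gamma$ contains a value equality, or its negation, between two distinct threads placed in that block.

Suppose that $\Gamma$ separates $M_\pi$ from its bundle. Each drift $\Delta$ in the bundle falsifies a literal of $\Gamma$ with some atom $z_p+1=z_q$. By (1) we have $\Delta_p\ne\Delta_q$, since otherwise the drift would agree with $M_\pi$ on this atom. We also have $|p-q|\le13$, since the atom is true either in $M_\pi$ or under the drift.

For each drift, choose a jump between its slots $p$ and $q$. These $t$ jumps are distinct. At most $26$ of them come from literals involving slot $0$ or slot $N+1$. Each of the others lies inside a marked block, and a block has at most $25$ inner links. So one of the two partitions has at least $(t-26)/50$ marked blocks.

Now fix a partition and condition on the set of threads in each block. This determines which blocks are marked, and leaves their internal orders independent and uniform. In a block of size $k\ge2$, one given thread directly follows another with probability $1/k$. The literal marking a block therefore fails to belong to $M_\pi$ with probability at least $1/26$, whatever its sign. Summing over the two partitions, Theorem 2.2 applies with $\gamma=1/2$ and $\eta=2(25/26)^{(t-26)/50}$. ∎

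## 4 Lower Bounds for Arbitrary, Unary and Real Linear Atoms

In this section we construct bundles of non-decreasing drifts.

**Theorem 4.1.** *Every proof with at most $m$ arbitrary new atoms has at least $\frac12(N/e)^{\lceil N/2^m\rceil}$ lemmas.*

*Proof.* For each $\pi$, at least $\lceil N/2^m\rceil$ of the steps $H_1,\dots,H_N$ agree on all new atoms. Apply Lemma 3.3. ∎

**Theorem 4.2.** *Let $N\le m\le N\log N$. Every proof with at most $m$ new unary atoms has $N^{\Omega((N\log N)/m)}$ lemmas.*

*Proof.* Let $t=\lfloor (N\log N)/(8m)\rfloor$. By Lemma 3.3 it suffices to find bundles of $t+1$ non-decreasing drifts for half of all permutations. We may assume $t\ge1$.

Choose $p$ uniformly from $\{1,\dots,N-t+1\}$, independently of $\pi$. The tuple of threads $(\pi(p),\dots,\pi(p+t-1))$ is uniform and independent of $p$. The expected number of new atoms on its variables is at most $tm/N\le\frac18\log N$. With probability at least $3/4$ there are at most $\frac12\log N$ of them.

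Fix such a tuple. Colour each $y\in\{1,\dots,N-t+1\}$ by the truth values of these atoms when the $t$ variables take the values $y-1,\dots,y+t-2$. There are at most $\sqrt N$ colours, so all but $\sqrt N$ choices of $y$ share their colour with a larger choice. Hence, with overall probability at least $1/2$, the position $p$ has the same colour as $p+g$ for some integer $g\ge1$. In particular, at least half of all permutations admit such $p$ and $g$.

The drifts $gH_p,\dots,gH_{p+t}$ coincide outside the slots $p,\dots,p+t-1$. In those slots their entries are $0$ or $g$, and no unary atom distinguishes the two choices. So these drifts form a bundle. ∎

We turn to linear atoms $\alpha_0v_0+\dots+\alpha_Nv_N\bowtie b$, where $\bowtie$ is $<$, $\le$ or $=$. Such an atom is *symmetric* if $\alpha_1=\dots=\alpha_N$. A vector $a\in\mathbb R^N$ is *normalized* if $\sum_i a_i=0$ and $\sum_i a_i^2=1$. We use two published results.

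**Fact 4.3** (Söze [12, Lemma 4]). *There is an absolute constant $C$ such that, for every normalized $a$ and every real $b$,*
$$\Pr_\pi\Big[\Big|\sum_{p=1}^N p\,a_{\pi(p)}-b\Big|\le1\Big]\le \frac CN .$$

**Fact 4.4** (Tverberg [15]). *Any family of at least $(t-1)(d+1)+1$ points in $\mathbb R^d$ can be partitioned into $t$ parts whose convex hulls have a common point.*

**Theorem 4.5.** *Let the values be real and let $N\le m\le N^2$. Every proof with at most $m$ new linear atoms has $N^{\Omega(N^2/m)}$ lemmas.*

*Proof.* Call a non-symmetric new atom *tight* for $\pi$ if its two sides are equal at the point $z_p=p-1$ $(1\le p\le N+1)$. Subtract the mean from $\alpha_1,\dots,\alpha_N$ and rescale. Fact 4.3 then shows that each atom is tight with probability at most $C/N$. So for at least half of all permutations, the number $k$ of tight atoms is at most $2Cm/N$. Fix such a permutation.

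Map a drift $\Delta$ linearly to $\mathbb R^{k+1}$ by recording $\Delta_1+\dots+\Delta_N$ and the change that $\Delta$ causes in the left-hand side of each tight atom. Apply Fact 4.4 to the images of $H_1,\dots,H_{N+1}$, with
$$t=\Big\lceil \frac{N}{2Cm/N+2}\Big\rceil=\Omega(N^2/m).$$
We obtain convex combinations $\Delta^1,\dots,\Delta^t$ of disjoint sets of steps, all with the same image. They are non-decreasing, have disjoint jump sets, and have last entry $1$.

For small $\varepsilon>0$, the drifts $\varepsilon\Delta^1,\dots,\varepsilon\Delta^t$ form a bundle. Indeed, each symmetric or tight atom has the same left-hand side under all of them. Every other atom keeps the truth value it has at $z_p=p-1$. Apply Lemma 3.3. ∎

## 5 Lower Bound for Integer Linear Atoms

The last proof uses fractional combinations and an arbitrarily small violation of the assertion. Neither is available over the integers. Instead, we move the jumps of one drift by adding small integer vectors whose effects on the new atoms cancel.

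We need two lemmas, proved in Appendix A. The first limits the effect of a vector that is constant on intervals. For an interval $I\subseteq\{1,\dots,N\}$ of slots, write $a(I)=\sum_{p\in I}a_{\pi(p)}$.

**Lemma 5.1.** *There is a constant $K$ with the following property. For every normalized $a$, with probability at least $1-N^{-4}$, every family $\mathcal I$ of disjoint intervals satisfies $\sum_{I\in\mathcal I}a(I)^2\le K\log N$.*

The second lets us describe the effect on one atom by $O(\log^2N)$ bits, however its coefficients were chosen.

**Lemma 5.2.** *There is an integer $Q=2^{O(\log^2N)}$ with the following property. For $a\in\mathbb R^N$, let $\beta(a)$ be the least $\beta\ge0$ such that $Q$ closed intervals of length $\beta$ cover all subset sums of $a$. Let $y_1,\dots,y_N$ be reals with $y_{p+1}-y_p=1$ for all but at most two indices $p$. If $\beta(a)>0$, then for every real $b$,*
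$$\Pr_\pi\Big[\Big|\sum_{p=1}^N y_p\,a_{\pi(p)}-b\Big|\le4\beta(a)\Big]\le N^{-4}.$$

**Theorem 5.3.** *Let the values be integers and let $N\le m\le N^2$. Every proof with at most $m$ new linear atoms has $2^{\Omega(N^2/(m\log^3N))}$ lemmas.*

*Proof.* We construct bundles for Lemma 3.4 in four steps.

*Step 1: normalizing the atoms.* Call a drift *balanced* if $\Delta_{N+1}=4$ and $\Delta_1+\dots+\Delta_N=2N$. The drifts
$$D^p=2H_p+2H_{N+2-p}\qquad(1\le p\le N/2)$$
are balanced. Under balanced drifts, $v_0$ and $v_1+\dots+v_N$ depend on neither $\pi$ nor $\Delta$. Symmetric atoms are then constant, and we discard them.

After subtracting the mean coefficient and rescaling, the $j$-th remaining atom becomes $\sum_{i=1}^N a^j_iv_i\bowtie b_j$ with $a^j$ normalized. Put $\beta_j=\beta(a^j)$ and
$$f_j(u)=\sum_{p=1}^N a^j_{\pi(p)}u_p,\qquad g_j=\sum_{p=1}^N a^j_{\pi(p)}(p-1)-b_j .$$
Under a balanced drift $\Delta$, the truth of atom $j$ is determined by the sign (negative, zero or positive) of $g_j+f_j(\Delta)$.

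*Step 2: choosing the permutation.* Fix $\lambda=\Theta(\log N)$ large enough that
$$2\exp\Big(-\frac{\lambda^2}{2K\log N}\Big)\le\frac1{2N^2}\qquad\text{and}\qquad4\sqrt{K\log N}\le\lambda. \tag{2}$$
Call atom $j$ *close* if $|g_j|\le5\lambda$. By Fact 4.3, each atom is close with probability $O(\lambda/N)$. For a suitable $k=O((m\log N)/N)$, at least half of all permutations satisfy the following conditions.

1. At most $k$ atoms are close.
2. The conclusion of Lemma 5.1 holds for every $a^j$.
3. If $\beta_j>0$, then $|g_j+f_j(D^p)|>4\beta_j$ for all $p\le N/2$.

Indeed, condition 1 fails with probability at most $1/4$ by Markov's inequality. Condition 2 fails with probability at most $mN^{-4}$. Condition 3 fails with probability at most $mN^{-3}$, by Lemma 5.2 with $y_q=q-1+D^p_q$.

Fix such a permutation. Since $f_j(D^p)$ is twice a sum of two interval sums, condition 2 and (2) give $|f_j(D^p)|\le\lambda$ for all $j$ and $p$.

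*Step 3: vectors with negligible effect.* Call a nonzero vector $u\in\{-1,0,1\}^{N+2}$ *neutral* if

- $u_0=u_{N+1}=0$ and $\sum_pu_p=0$;
- $|f_j(u)|\le\lambda$ for every $j$;
- $|f_j(u)|\le\beta_j$ for every close $j$.

Call a set $F$ of links *free* if no neutral vector has all its jumps in $F$. The empty set is free. We claim that every free set has size at most
$$R=2+\log\big((N+1)Q^k\big)=O\big((m\log^3N)/N\big).$$

Suppose $|F|>R$. Consecutive links of $F$ enclose $|F|-1$ disjoint intervals of slots within $\{1,\dots,N\}$. Choose an independent uniform bit for each interval. Let the vector $X$ equal that bit on the interval, and let it be $0$ outside all the intervals. By Hoeffding's inequality, condition 2 and (2), at least half of the $2^{|F|-1}$ vectors $X$ satisfy
$$|f_j(X)-\mathbb E f_j(X)|\le\lambda/2\quad\text{for all }j.$$

Each $f_j(X)$ is a subset sum of $a^j$. Fix a cover of these subset sums by $Q$ intervals of length $\beta_j$. Classify the vectors above by $\sum_pX_p$ and, for each close $j$, by the first interval of the cover containing $f_j(X)$. There are at most $(N+1)Q^k<2^{|F|-2}$ classes, so two of the vectors share a class. Their difference is neutral and has all its jumps in $F$. This proves the claim.

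*Step 4: moving the jumps.* Let $t=\lfloor N/(3R)\rfloor$. For $q=1,\dots,t$ in turn, let $F_q$ be an inclusion-maximal free set among the links outside $F_1\cup\dots\cup F_{q-1}$. These sets contain at most $N/3$ links in total. So there is $p\le N/2$ such that neither $p$ nor $p'=N+2-p$ belongs to any of them.

Fix $q$. By maximality, some neutral vector $u$ has all its jumps in $F_q\cup\{p\}$. Since $F_q$ is free, $u$ does jump at $p$. Its jump $u_p-u_{p-1}$ is $\pm1$ or $\pm2$, so $\mu=2/(u_p-u_{p-1})$ is an integer with $|\mu|\le2$. Choose $u'$ and $\mu'$ in the same way for $p'$, and set
$$\Delta^q=D^p-\mu u-\mu'u'.$$
The jumps at $p$ and $p'$ cancel. Thus $\Delta^q$ is a balanced integer drift with entries in $[-4,8]$ and with all its jumps in $F_q$.

It remains to check that $g_j+f_j(\Delta^q)$ has the same sign for all $q$.

- If $j$ is not close, then $|f_j(\Delta^q)|\le\lambda+4\lambda<|g_j|$, so the sign is that of $g_j$.
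- If $j$ is close, then $|f_j(\Delta^q)-f_j(D^p)|\le4\beta_j$. The sign is therefore that of $g_j+f_j(D^p)$. This is immediate when $\beta_j=0$, and follows from condition 3 otherwise.

So for $t\ge1$ the drifts $\Delta^1,\dots,\Delta^t$ form a bundle, and Lemma 3.4 applies. Since $N/R=\Omega(N^2/(m\log^3N))$, the theorem follows when $t$ exceeds a suitable constant. For smaller $t$ it follows from the bound $N/(2e)$ noted after Lemma 3.3. ∎

All valuations in a bundle have the same clock and selection values. The lower bounds of Sections 4 and 5 therefore remain true if any number of further atoms over the clock and selection variables is allowed.

## 6 Upper Bounds

We now complete the proof of Theorem 1.1. Each construction works over both $\mathbb Z$ and $\mathbb R$. It gives a set of lemmas that is propositionally unsatisfiable together with $\phi$.

A *chain* in an assignment is a sequence of distinct threads $i_1,\dots,i_{n+1}$, with $0\le n\le N$ and $i_{n+1}=0$, such that the atoms $0=v_{i_1}$ and $v_{i_p}+1=v_{i_{p+1}}$ $(1\le p\le n)$ are true.

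**Lemma 6.1.** *There are $O(N^3)$ lemmas over $\mathcal A$ such that every propositional model of $\phi$ satisfying them has a chain.*

*Proof.* For all $1\le i,j,l\le N$, take the lemmas
$$(c_{w_i}\prec c_{r_j}\wedge c_{r_j}\prec c_{w_j}\wedge c_{w_j}\prec c_{r_l})\Rightarrow c_{w_i}\prec c_{r_l}
\qquad\text{and}\qquad
\neg(c_{w_i}\prec c_{r_i}\wedge c_{r_i}\prec c_{w_i}).$$
Start at $r_0$, pass to a write that it selects, then to the read of the same thread, and continue. If a thread $i$ were repeated, the first family would force $c_{w_i}\prec c_{r_i}$, contradicting the second. So the walk reaches $w_{\mathrm{init}}$, and its reversal gives a chain. ∎

**Theorem 6.2.** *For $N\le m\le N^2$, there is a proof with $N^{O(N^2/m)}$ lemmas and at most $m$ new atoms, all of the form $v_i\le c$.*

*Proof.* Let $t=\lceil N^2/m\rceil$. Introduce the atoms $v_i\le kt-1$ for $1\le i\le N$ and $1\le k\le N/t$. There are at most $m$ of them. Learn the lemmas of Lemma 6.1 and all lemmas with at most $t+2$ literals, which makes $N^{O(t)}$ in total.

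An assignment satisfying these lemmas and $\phi$ has a chain. By induction on $k$, it makes $v_{i_{kt}}\le kt-1$ true whenever $1\le k\le n/t$, since this atom follows from $t$ equalities and the previous bound, if there is one. At most $t$ equalities of the chain remain. Together with the last bound, if any, they imply $v_0\le n$. This conflicts with $v_0>N$, and that conflict has been learned. ∎

**Theorem 6.3.** *For $N\le m\le N\log N$, there is a proof with $N^{O((N\log N)/m)}$ lemmas and at most $m$ new unary atoms.*

*Proof.* Let $\kappa=\lfloor m/N\rfloor$ and $t=\lceil\log(2N)/\kappa\rceil=O((N\log N)/m)$. Take a de Bruijn cycle over the alphabet $\{0,1\}^\kappa$, in which every word of length $t$ occurs exactly once. Write one period on the integers $-t,\dots,2^{\kappa t}-t-1$, beginning with the all-zero word. Give every other number the zero letter, and call the resulting labelling $\chi$.

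The words $\chi(y)\chi(y+1)\cdots\chi(y+t-1)$ starting within the period are exactly the words of the cycle. All other starting points give the zero word. Since $2^{\kappa t}-t\ge N$, the word starting at any $y\in\{0,\dots,N-1\}$ starts nowhere else.

The new atoms are the $\kappa$ bits of $\chi(v_i)$ for $1\le i\le N$. In a chain, the equation $v_{i_p}=p-1$ follows from one of two sets of premises:

- for $p\le t$, the first $p$ equalities;
- for $p>t$, the $t$ equalities joining $i_{p-t},\dots,i_p$, together with the literals stating $\chi(v_{i_q})=\chi(q-1)$ for $p-t\le q<p$.

For every $p\le N+1$ and every choice of these threads, learn that the premises imply each literal stating $\chi(v_{i_p})=\chi(p-1)$. If $i_p=0$, learn instead that they contradict $v_0>N$. With Lemma 6.1, this makes $N^{O(t)}$ lemmas. Induction along a chain shows that no assignment satisfies them together with $\phi$. ∎

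**Theorem 6.4.** *For $0\le m\le\log N$, there is a proof with $m$ arbitrary new atoms and at most $2^m(N+1)^{\lceil(N+1)/2^m\rceil}=N^{O(N/2^m)}$ lemmas.*

*Proof.* Call $v_j$ *unsupported* in a valuation if no equality $\mathit{val}(w)=v_j$ holds. If $v_0>N$, some variable is unsupported. Otherwise we could follow true equalities from $v_0$ through distinct variables, losing $1$ at each step, and reach the value $0$ within $N$ steps.

Divide $v_0,\dots,v_N$ into $2^m$ groups of size at most $\lceil(N+1)/2^m\rceil$. Let the new atoms be the binary digits of the index of the first group containing an unsupported variable, or of $0$ if there is none.

For each group, choose one equality $\mathit{val}(w)=v_j$ for each of its variables, in all possible ways. The chosen equalities, the literals naming the group, and $v_0>N$ form a conflict. A propositional model of $\phi$ makes such an equality true for every $v_j$. So each of its extensions to the new atoms contains one of these conflicts. ∎

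## 7 Conclusion

For the challenge problem of [5], we have determined how the number of theory lemmas falls as new atoms are added. The bounds are tight up to a constant in the exponent, except for linear atoms over the integers, where the exponents differ by a factor of $O(\log^4N)$.

The closest earlier work is [5], which treats $m=0$ and from which we take the assignments $M_\pi$. Robere, Kolokolova and Ganesh [11] study the two extremes of no new literals and unrestricted new literals. Hirsch and Sluch [7] prove lower bounds on the total number of lines in refutations with unrestricted linear inequalities, for CNFs without Boolean box axioms. Bryant and Velev [3] seek few additional equalities that keep the number of transitivity constraints small. Emdin, Kulikov, Mihajlin and Slezkin [4] prove a trade-off between auxiliary variables and clauses for CNF encodings of parity. We are not aware of an earlier tight trade-off between new atoms and lemmas for arithmetic theories.

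Several of our tools are borrowed. Step 3 of Theorem 5.3 is the pigeonhole argument of Beck's partial colouring method [1]. The greedy choice of generators in Lemma 5.2 follows inverse Littlewood–Offord arguments such as those of Tao and Vu [14]. Spreading a counter over consecutive positions, as in Theorem 6.3, is also used in distributed verification [10].

Two questions remain. The first is whether $N^{\Theta(N^2/m)}$ is also the exact answer over the integers. The second is where polynomial atoms of fixed degree lie between the linear and the arbitrary case.

## A Proofs of the Probabilistic Lemmas

**Proof of Lemma 5.1.** Put $L=\log N$. Fix a nonempty interval $I$, and let $\rho=|I|/N$. The set $\pi(I)$ is a uniform subset of size $|I|$.

Bernstein's inequality holds for sampling without replacement, by [8, Theorem 4]. We use it in the following form. For any $x\in\mathbb R^N$, with probability at least $1-N^{-7}$,
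$$\Big|\sum_{i\in\pi(I)}x_i-\rho\sum_{i=1}^Nx_i\Big|=O\big(\sqrt{\rho L}\,\|x\|_2+L\|x\|_\infty\big). \tag{3}$$

Call $i$ *heavy* if $a_i^2>\rho/L$. There are at most $L/\rho$ heavy indices. Applying (3) to their indicator vector shows that $\pi(I)$ contains $O(L)$ of them. By Cauchy–Schwarz, the square of their contribution to $a(I)$ is $O(L)\sum_{p\in I}a_{\pi(p)}^2$.

Next let $x$ be $a$ with its heavy entries replaced by $0$. Since $\sum_ia_i=0$, Cauchy–Schwarz on the heavy entries gives $|\sum_ix_i|\le\sqrt{L/\rho}$. Moreover $\|x\|_2\le1$ and $\|x\|_\infty\le\sqrt{\rho/L}$. By (3), the remaining contribution to $a(I)$ has absolute value $O(\sqrt{\rho L})$. Therefore
$$a(I)^2=O(L)\Big(\sum_{p\in I}a_{\pi(p)}^2+\frac{|I|}N\Big).$$
With probability at least $1-2N^{-5}$, this holds for all intervals at once. Over disjoint intervals, the bracketed terms sum to at most $2$. ∎

**Proof of Lemma 5.2.** Put
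$$h=\lceil6\log N\rceil,\qquad n=12h,\qquad Q=4^n(N+1)(4N+1)^h .$$
Let $\beta=\beta(a)>0$, $\delta=\beta/(8N)$ and $Y=\sum_py_pa_{\pi(p)}$.

We expose $\pi$ in rounds. Each round picks two unexposed threads and reveals their unordered pair of slots. Given the history, the orders within the exposed pairs are independent and uniform, and the unexposed threads are placed uniformly in the remaining slots.

We maintain a list $d_1,\dots,d_\ell$, initially empty, whose $2^\ell$ subset sums are pairwise more than $\delta$ apart. Let $S$ be the set of combinations of the list with coefficients in $\{-1,0,1\}$. Note that $S=-S$. We stop when $\ell=h$ or after $n$ rounds.

*Choosing a pair.* In each round, pick unexposed threads $i,i'$ such that $a_i-a_{i'}$ is at distance more than $2\delta$ from $S+S$.

To see that such a pair exists, suppose otherwise and fix an unexposed thread $i_0$. Every unexposed $a_i$ is then within $2\delta$ of $a_{i_0}+S+S$. So every subset sum of $a$ is within $2\delta N$ of a number
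$$\sigma+k_0a_{i_0}+k_1d_1+\dots+k_\ell d_\ell .$$
Here $\sigma$ is a subset sum over the at most $2n$ exposed threads, and the $k_l$ are integers with $0\le k_0\le N$ and $|k_l|\le2N$. There are at most $Q$ such numbers. Thus $Q$ intervals of length $4\delta N=\beta/2$ cover all subset sums, contradicting the minimality of $\beta$.

*Extending the list.* Reveal the slots $\{p,p'\}$ of the chosen threads, and put $d=|y_p-y_{p'}|\,(a_i-a_{i'})$. Exchanging the two threads changes $Y$ by $\pm d$. The round *succeeds* if $d$ is at distance more than $\delta$ from $S$. In that case we append $d$ to the list, which keeps its subset sums more than $\delta$ apart.

Condition on the history and on the slot $p$ of thread $i$. Let $q$ and $q+1$ be two other unexposed slots with $y_{q+1}-y_q=1$. If both choices $p'=q$ and $p'=q+1$ failed, then both $(y_q-y_p)(a_i-a_{i'})$ and $(y_{q+1}-y_p)(a_i-a_{i'})$ would be within $\delta$ of $S$. Subtracting would put $a_i-a_{i'}$ within $2\delta$ of $S+S$. So at least one of the two choices succeeds.

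All but at most $2n+3$ of the $\lfloor N/2\rfloor$ pairs $\{1,2\},\{3,4\},\dots$ can serve as $\{q,q+1\}$. Hence every round succeeds with conditional probability at least $1/3$.

*Counting outcomes.* By the Chernoff bound, the list fails to reach length $h$ within $12h$ rounds with probability at most $e^{-9h/8}\le2^{-h}$.

If it does reach length $h$, reveal all of $\pi$ except the orders within the $h$ successful pairs. Then $Y$ takes $2^h$ equally likely values, pairwise more than $\delta$ apart. An interval of length $8\beta=64N\delta$ contains at most $64N+1$ of them. Altogether,
$$\Pr\big[|Y-b|\le4\beta\big]\le(64N+2)\,2^{-h}\le N^{-4}.\qquad∎$$
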